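# Star by Star: Local Guarantees for Metric Facility Location

Claude

*Autonomous unpublished manuscript*

In the metric uncapacitated facility location problem, the best guarantee achievable in polynomial time against a solution with opening cost $f$ and service cost $C$ is $\varphi(f,C)=\inf_{\gamma\ge1}\{\gamma f+(1+2e^{-\gamma})C\}$, under standard complexity assumptions. This curve goes back to Guha and Khuller, and algorithms that attain it were found only recently. They choose one value of $\gamma$ for the whole instance. We ask whether every *star* of the optimal solution, that is, every facility together with its clients, can have its own value of $\gamma$.

We analyze a randomized algorithm with no parameters: solve the linear program, open one facility at random in proportion to its fractional value, make it free, and repeat. Its expected cost is at most the sum, over the stars of any solution, of a function $\psi$ of the two costs of the star. We prove that $\psi=\varphi$ whenever $f\le0.518\,C$, and that $\psi\le1.05\,\varphi$ always. No concave homogeneous function that is smaller than $\varphi$ at a positive point can replace $\psi$, unless $NP\subseteq BPTIME[n^{O(\log\log n)}]$. The same algorithm has the optimal worst case ratio $1.463\ldots$ in expectation, and the proof is short and self-contained.

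## 1. INTRODUCTION

An instance of the *uncapacitated facility location problem* (UFL) consists of facilities with opening costs and clients with demands, all lying in a metric space. We open some facilities, and each client pays its demand times its distance to the nearest open one. The goal is to minimize the total opening cost $\lambda_f$ plus the total service cost $\lambda_c$.

Shmoys, Tardos, and Aardal [14] obtained the first constant factor for this problem. Guha and Khuller [7] improved it by a greedy step, and proved a lower bound of $\alpha_*=1.463\ldots$, the root of $\alpha=1+2e^{-\alpha}$. Their algorithm for distances 1 and 3, their hardness proof, and their integrality gap all lead to the expression $\lambda_c+\lambda_f+\lambda_f\ln(2\lambda_c/\lambda_f)$. This is the curved part of the function

$$
\varphi(f,C)=\inf_{\gamma\ge1}\bigl\{\gamma f+(1+2e^{-\gamma})C\bigr\}=
\begin{cases}C+f+f\ln(2C/f),& f\le 2C/e,\\ f+(1+2/e)\,C,& f\ge 2C/e.\end{cases}
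$$

Jain, Mahdian, and Saberi [10] extended the hardness result to every $\gamma$. The upper bound was lowered to 1.61 [9, 10], 1.52 [12], 1.5 [2], and 1.488 [11]. In 2026, a rounding procedure for $k$-median due to OpenAI [13] was seen to give the factor $\alpha_*+\epsilon$ (see [4]). Hajiaghayi, Mahdian, and Mirrokni [8] removed the $\epsilon$. Their rounding, followed by cost scaling and greedy augmentation, gives cost at most $\varphi(\lambda_f,\lambda_c)$. This settles the question as far as the two totals are concerned.

The totals, however, hide a good deal. In the gap example of [7] all facilities are alike: each costs $0.463$ times the service cost of its clients. An optimal solution can have the same totals while some of its facilities are cheap compared with their service cost and the others are expensive. Instances that contain only one of these two kinds have a much better guarantee. Does mixing them in one metric space make the problem hard?

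Call a facility together with a set of clients a *star*. Since $\varphi$ is concave and homogeneous, the stars $\sigma$ of any solution satisfy

$$
\sum_\sigma\varphi(f_\sigma,C_\sigma)\le\varphi(\lambda_f,\lambda_c).
$$

Our question is whether an algorithm can achieve the left side. Cost scaling does not seem suited to this. The right scale differs from star to star, and the algorithm does not know the stars.

Guarantees that are summed over the parts of an optimal solution are known for other problems. Examples are Chvátal's bound for set cover [5] and the PASS framework of Feige, Immorlica, Mirrokni, and Nazerzadeh [6], which treats the maximization version of facility location. We are not aware of earlier work that asks whether the curve $\varphi$ can be attained in this way.

### Outline of Results

In Section 4 we give a randomized polynomial time algorithm whose expected cost is at most $\sum_\sigma\psi(f_\sigma,C_\sigma)$, for every integral or fractional solution at once. The function $\psi$ has the following properties.

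- It equals $\varphi$ when $f\le0.518\,C$. This range includes the worst case $f=0.463\,C$.
- It is at most $1.05\,\varphi$ everywhere.
- It is at most $\alpha_*(f+C)$, and at most $f+2C$.

For example, suppose that every optimal star has $f/C=1/100$ or $f/C=100$, in proportions that make $\lambda_f/\lambda_c=0.463$. The bound $\varphi(\lambda_f,\lambda_c)$ gives a ratio of $1.463$. Ours gives less than $1.053$, however the stars are interleaved.

The answer is exact only in the range stated. For $f>0.518\,C$ we obtain $\varphi$ itself for stars whose clients are all equally far from the facility (Subsection 4.4), and for other stars a gap of at most five percent remains. On instances dominated by such stars the bound of [8] can be the better one, and one can run both algorithms.

In Section 3 we observe that $\varphi$ cannot be improved by any concave homogeneous function, under a complexity assumption. In Section 5 we show unconditionally that, against fractional solutions, it cannot be improved at any single point with $0<f\le2C/e$. Both lower bounds are direct consequences of [7, 10]. The new result is the upper bound.

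As a by-product we obtain a short proof that the factor $\alpha_*$ is achievable in expectation. It uses neither the comparison theorem of [8, 13], nor cost scaling, nor augmentation. The algorithms of [8] retain other advantages: some are deterministic, and some avoid linear programming.

## 2. PRELIMINARIES

Let $F$ be the set of facilities and $D$ the set of clients. Facility $i$ costs $f_i\ge0$ and client $j$ has demand $d_j>0$. The distances $c_{ij}$ come from a metric on $F\cup D$. We write $x_+=\max(x,0)$.

For a set $S$ of open facilities, let $r_j=\min_{i\in S}c_{ij}$, with $r_j=\infty$ if $S$ is empty. Let $LP(S)$ denote the usual relaxation in which the facilities of $S$ are free, and also its optimal value:

$$
\min\ \sum_{i\notin S}f_iy_i+\sum_{i\in F}\sum_{j\in D}d_jc_{ij}x_{ij}
$$

subject to

$$
\sum_{i\in F}x_{ij}=1\quad(j\in D),\qquad 0\le x_{ij}\le y_i\le1\quad(i\in F,\ j\in D).
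$$

A *star* is a pair $\sigma=(i,T)$ with $i\in F$ and $\emptyset\ne T\subseteq D$. Its costs are $f_\sigma=f_i$ and $C_\sigma=\sum_{j\in T}d_jc_{ij}$. A *star cover* is a choice of weights $z_\sigma\ge0$ such that the stars containing any given client have total weight 1.

An integral solution gives a star cover with weights 0 and 1. A feasible solution of $LP(\emptyset)$ also gives a star cover: for each $i$, take the nonempty sets $\{j:x_{ij}\ge t\}$, where $t$ ranges over $(0,y_i]$ with Lebesgue measure. This cover has the same service cost and no greater opening cost.

## 3. HARDNESS RESULTS

An *$(A,B)$ approximation* returns a solution of cost at most $A\lambda_f+B\lambda_c$ whenever the instance has a solution with opening cost $\lambda_f$ and service cost $\lambda_c$. We use the following extension of the hardness theorem of [7].

THEOREM 3.1 (Jain, Mahdian, and Saberi [10]). *If $A\ge1$ and $B<1+2e^{-A}$, then metric UFL has no polynomial time $(A,B)$ approximation unless $NP\subseteq DTIME[n^{O(\log\log n)}]$.*

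THEOREM 3.2. *Let $h$ be concave and positively homogeneous on $[0,\infty)^2$. Supp. that a randomized polynomial time algorithm for metric UFL has expected cost at most $\sum_\sigma h(f_\sigma,C_\sigma)$, summed over the stars of any integral solution. Then $h(f,C)\ge\varphi(f,C)$ for all $f,C>0$, unless $NP\subseteq BPTIME[n^{O(\log\log n)}]$.*

*Proof.* Suppose that $h<\varphi$ at a positive point $(f_0,C_0)$. By concavity and homogeneity there are $A,B$ with $h(f,C)\le Af+BC$ everywhere and with equality at $(f_0,C_0)$. Instances with one facility and one client force $h\ge f+C$, so $A,B\ge1$. Taking $\gamma=A$ in the definition of $\varphi$ shows that $B<1+2e^{-A}$. This strict inequality survives if $A$ and $B$ are both multiplied by $1+\epsilon$, for a small $\epsilon>0$.

Summing over stars, the algorithm is an $(A,B)$ approximation in expectation. By Markov's inequality, the best of polynomially many runs is a $((1+\epsilon)A,(1+\epsilon)B)$ approximation except with exponentially small probability. Using this procedure in the reduction behind Theorem 3.1 gives the claim. ∎

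## 4. THE APPROXIMATION ALGORITHM

### 4.1. *The Algorithm and Its Guarantee*

SAMPLE AND RESOLVE.

1. Let $S=\emptyset$.
2. Compute an optimal solution $(x,y)$ of $LP(S)$.
3. If $LP(S)=\sum_jd_jr_j$, return $S$.
4. Choose $i\notin S$ with probability proportional to $y_i$. Add it to $S$ and go to Step 2.

If the test in Step 3 fails, then some $i\notin S$ has $y_i>0$. Thus Step 4 is well defined, and at most $|F|+1$ linear programs are solved.

The plan of sampling one object and solving the relaxation again is the iterative randomized rounding of Byrka, Grandoni, Rothvoß, and Sanità [3] for Steiner trees. The rounding procedures in [4, 8, 13] work differently. They keep one fractional solution and reduce its values near each facility that opens.

Call a pair $(A,B)$ *admissible* for a star if it has one of the following forms.

**(a)** $(\gamma,\ 1+2e^{-\gamma})$, where $\gamma\ge1.35$.

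**(b)** $\bigl(\gamma,\ 1+\frac{2\delta\gamma}{1+\delta}\bigr)$, where $0<\delta\le1\le\gamma$ and $\delta\gamma\ge e^{\delta-\gamma}$.

**(c)** $(\gamma,\ 1+2e^{-\gamma})$, where $\gamma\ge1$, provided that all clients of the star are at the same distance from its facility.

THEOREM 4.1. *Let $z$ be any star cover of a metric instance, and choose an admissible pair $(A_\sigma,B_\sigma)$ separately for each of its stars. The expected cost of* SAMPLE AND RESOLVE *is at most*

$$
\sum_\sigma z_\sigma\,(A_\sigma f_\sigma+B_\sigma C_\sigma).
$$

Let $\psi(f,C)$ be the infimum of $Af+BC$ over the pairs of forms (a) and (b).

COROLLARY 4.2. *The expected cost is at most $\sum_\sigma z_\sigma\psi(f_\sigma,C_\sigma)$ for every star cover $z$. Moreover:*

(i) *$\psi(f,C)=\varphi(f,C)$ if $f\le2e^{-1.35}C$, and in particular if $f\le0.518\,C$;*

(ii) *$\psi(f,C)\le\min\{\alpha_*(f+C),\,f+2C\}$, so the expected cost is at most $\alpha_*LP(\emptyset)$;*

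(iii) *$\psi\le1.05\,\varphi$ everywhere.*

*Proof.* In the range of (i), the infimum that defines $\varphi$ can be restricted to $\gamma\ge1.35$, so $\psi\le\varphi$ there. Also $\psi\ge\varphi$ everywhere, since a pair of form (b) has $\delta\gamma/(1+\delta)\ge e^{-\gamma}e^\delta/(1+\delta)\ge e^{-\gamma}$.

For (ii), take $\gamma=\alpha_*$ in (a) and $\delta=\gamma=1$ in (b).

For (iii), the case $C=0$ follows from (ii), so let $C=1$. On the interval $2e^{-1.35}\le f\le2/e$, use (a) with $\gamma=1.35$. This linear bound equals $\varphi$ at the left end and is below $1.02\,\varphi$ at the right end, which suffices because $\varphi$ is concave. For $f\ge2/e$ we have $1.05\,\varphi\ge1.05f+1.8225$. If $f\le4$, use (b) with $\delta=0.6$ and $\gamma=1.057$, which gives at most $1.057f+1.793$. If $f\ge4$, use $f+2$. ∎

### 4.2. *A Private Clock for Each Star*

Our analysis borrows its budgets and offers from the dual fitting method of Jain, Mahdian, Markakis, Saberi, and Vazirani [9, 10]. Buhai et al. [1] have recently studied more general bidding functions for that method. In those papers the bidding rule is part of the algorithm, so it cannot depend on the optimal solution. Here the bids exist only in the analysis. We show that the sampling step is paid for by *any* collection of large enough bids. Each star of the cover can therefore run its own clock and use its own rule.

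Fix a star $(i,T)$ of the cover. Write $c_j=c_{ij}$ and $a_j=2c_j$, and let $f$ and $C$ be the costs of the star. We may assume $f>0$, because everything below remains valid when $f$ is any number at least $f_i$.

The star chooses a continuous nonincreasing function $\kappa:[0,\infty)\to[0,1)$, and sets

$$
g_j(p)=p-\kappa(p)\,a_j\qquad(j\in T).
$$

Each $g_j$ is increasing. It may take negative values.

The star has a clock $p$, which starts at 0. Each client $j\in T$ is at first *active*, and has *budget* $\alpha_j=c_j+g_j(p)$. As soon as $r_j\le\alpha_j$, whether because the clock advanced or because the algorithm opened a facility, the client is *frozen*. Its budget never changes again. Let $p_j$ be the reading of the clock at that moment, and let $\beta_j=g_j(p_j)$. The *total offer* of the star is

$$
\sum_{j\text{ active}}d_j\,g_j(p)+\sum_{j\text{ frozen}}d_j\,(r_j-c_j)_+ .
$$

Each time the algorithm reaches Step 2, the clock is advanced continuously for as long as some client is active and the total offer is less than $f$. A client that lies in several stars has a separate status and budget in each. We add a subscript $\sigma$ when this matters.

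LEMMA 4.3. *When the algorithm stops, every client is frozen in every star that contains it. The expected cost of the output is at most*

$$
\sum_{\sigma=(i,T)}z_\sigma\Bigl(C_\sigma+\mathbb E\sum_{j\in T}d_j\beta_{\sigma j}\Bigr).
$$

*Proof.* When the algorithm stops, no further facility can lower the cost. Hence $\sum_{j\in T}d_j(r_j-c_j)_+\le f$ for every star. An active client has $g_j(p)<r_j-c_j$, so the total offer is less than $f$ as long as any client is active. The last advance of the clock therefore freezes all clients.

Now consider an iteration that opens a facility, just after the clocks have been advanced. Define

$$
v_{\sigma j}=\min(\alpha_{\sigma j},r_j),\qquad v_j=\sum_{\sigma\ni j}z_\sigma v_{\sigma j}\le r_j .
$$

In each star, either the total offer is at least $f$ or all clients are frozen. Thus

$$
\sum_{j\in T}d_jv_{\sigma j}\ \ge\ \min\Bigl\{f+\sum_{j\in T}d_j\min(c_j,r_j),\ \ \sum_{j\in T}d_jr_j\Bigr\}.
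$$

The two terms on the right pay for serving $T$ with and without opening the facility of the star. Take the cheaper option for each star, give it weight $z_\sigma$, and cap the opening variables at 1. This is a feasible solution of $LP(S)$, so $LP(S)\le\sum_jd_jv_j$. For the optimal solution $(x,y)$ it follows that

$$
\sum_{i\notin S}f_iy_i\ \le\ \sum_{i\in F}\sum_{j\in D}d_jx_{ij}(v_j-c_{ij})\ \le\ \sum_{i\notin S}y_i\sum_{j\in D}d_j(v_j-c_{ij})_+ . \tag{1}
$$

The last step uses $x_{ij}\le y_i$, and $v_j\le r_j\le c_{ij}$ for $i\in S$.

Let $r'_j$ be the distance of $j$ after Step 4, and charge the amount $(v_{\sigma j}-r'_j)_+$ to the pair $(\sigma,j)$. Divide (1) by $\sum_{i\notin S}y_i$ and use the convexity of $x_+$. We see that the conditional expectation of the opening cost in this iteration is at most that of

$$
\sum_\sigma z_\sigma\sum_{j\in T}d_j\,(v_{\sigma j}-r'_j)_+ .
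$$

A pair is charged nothing while the client stays active. If an opening freezes the client, the charge is $\alpha_j-r'_j$. If the clock freezes it, then $\alpha_j=r_j$ at that moment. Every later charge is the decrease in $r_j$. In both cases, the charges to the pair and the final value of $r_j$ add up to the final budget $c_j+\beta_j$. Summing over the at most $|F|$ iterations proves the lemma. ∎

It remains to bound $\sum_{j\in T}d_j\beta_j$ for one star. We do this for every possible run of the algorithm, so no more probability is involved. Let

$$
L=\max_{j\in T}\beta_j .
$$

If $L\le0$ there is nothing to prove, so we assume from now on that $L>0$. The next lemma is the only place where the metric is used. The argument is that of [9].

LEMMA 4.4. *For every $p$ with $0<p\le L$,*

$$
\sum_{j:\,p_j\ge p}d_j\,g_j(p)+\sum_{j:\,p_j<p}d_j\,(L-a_j)_+\ \le\ f. \tag{2}
$$

*Proof.* Let $k$ be a client with $\beta_k=L$. Since $\kappa\ge0$, we have $p_k\ge L$. Fix $q$ with $0\le q<p$, and consider the moment at which the clock leaves the value $q$. The total offer is then less than $f$, and the frozen clients are those with $p_j\le q$.

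Client $k$ is frozen later. Just before that happens, $r_k$ is at least the final budget $c_k+L$. Distances only decrease, so $r_k\ge c_k+L$ at the present moment too. The triangle inequality gives $r_k\le c_k+c_j+r_j$. Hence $r_j-c_j\ge L-a_j$ for each frozen $j$. Substitute this in the total offer, and let $q$ increase to $p$. ∎

### 4.3. *Proof of the Guarantee*

We use two kinds of bidding rule. Either $\kappa$ is constant, or

$$
\kappa(p)=\chi\,(1-p)_+\qquad\text{for some }0<\chi<1 .
$$

Under the second rule, clients near the facility offer more than distant ones at first, and the difference fades as the clock advances.

We will add up the inequalities (2) with suitable multipliers. Define

$$
b(p)=p-L\kappa(p),\qquad \kappa_L=\kappa(L),\qquad b_L=b(L)=L(1-\kappa_L).
$$

The function $b$ is increasing and $b(0)\le0$. Choose numbers $b_0$ and $\delta$ with

$$
0<b_0\le b_L,\qquad 0\le\delta\le\frac{\kappa_L}{1-\kappa_L}.
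$$

Let $\mu$ be the measure on $(0,L]$ that has density $b'(p)/b(p)$ where $b(p)\ge b_0$, together with an atom of mass $\delta$ at $L$. Put

$$
\Lambda=\int d\mu=\ln\frac{b_L}{b_0}+\delta,\qquad I=\int\kappa\,d\mu,\qquad W=\sum_{j\in T}d_j .
$$

LEMMA 4.5. *For either kind of rule,*

$$
\sum_{j\in T}d_j\beta_j\ \le\ \Lambda f+2IC+W\bigl(L+b_0-(1+\delta)b_L-LI\bigr). \tag{3}
$$

*Proof.* We first show that every client satisfies

$$
\beta_j+\int_{p_j<p\le L}\bigl[g_j(p)-(L-a_j)_+\bigr]\,d\mu(p)\ \le\ L. \tag{4}
$$

If $p_j\ge L$, this says only that $\beta_j\le L$. Suppose that $p_j<L$. Since $g_j=b+\kappa\cdot(L-a_j)$, we have

$$
g_j-\frac{b}{b'}\,g_j'=\Bigl(\kappa-\frac{b}{b'}\,\kappa'\Bigr)(L-a_j).
$$

The first factor on the right lies in $[0,1]$. Indeed, it is $\kappa$ for a constant rule. For the other rule it is $\chi/(1+\chi L)$ when $p<1$, and 0 when $p>1$. Therefore $[g_j-(L-a_j)_+]\,b'/b\le g_j'$ almost everywhere on the set where $b>0$. As $g_j'>0$, the continuous part of $\mu$ contributes at most $g_j(L)-\beta_j$ to the integral in (4). The atom contributes

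$$
\delta\bigl[L-\kappa_La_j-(L-a_j)_+\bigr]\le\delta(1-\kappa_L)a_j\le\kappa_La_j=L-g_j(L).
$$

This proves (4).

Multiply (4) by $d_j$, sum over $j$, and add the integral of (2) with respect to $\mu$. The terms $(L-a_j)_+$ cancel, and we obtain

$$
\sum_jd_j\beta_j\le\Lambda f+\sum_jd_j\Bigl(L-\int g_j\,d\mu\Bigr).
$$

Finally, $\int g_j\,d\mu=(b_L-b_0)+\delta b_L+I(L-a_j)$ and $\sum_jd_ja_j=2C$. ∎

When $\delta$ takes its largest allowed value, $(1+\delta)b_L=L$, and (3) becomes

$$
\sum_{j\in T}d_j\beta_j\ \le\ \Lambda f+2IC+W(b_0-LI). \tag{5}
$$

LEMMA 4.6. *Let $\delta$ and $\gamma$ be as in* (b). *For the constant rule $\kappa=\delta/(1+\delta)$,*

$$
\sum_jd_j\beta_j\le\gamma f+\frac{2\delta\gamma}{1+\delta}\,C .
$$

*Proof.* Apply (5) with $b_0=b_Le^{\delta-\gamma}$. Then $\Lambda=\gamma$ and $I=\kappa\gamma$, and

$$
b_0-LI=\frac{L\,(e^{\delta-\gamma}-\delta\gamma)}{1+\delta}\le0 .\qquad∎
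$$

The next lemma gives the exact curve.

LEMMA 4.7. *Let $\gamma\ge1.35$. There is a rule $\kappa$, depending only on $\gamma$ and on the star, for which*

$$
\sum_jd_j\beta_j\le\gamma f+2e^{-\gamma}C .
$$

*Proof.* Choose the units of demand and distance for this star so that $W=1$ and $f=e^{-\gamma}$. In these units, take

$$
\kappa(p)=\chi(1-p)_+,\qquad \chi=\frac{f}{\gamma-1}.
$$

Since $\gamma\ge1.35$, we have $f<1/3$ and $\chi<3/4$. The goal is to show that $\sum_jd_j\beta_j\le\gamma f+2fC$. The left side is at most $L$, so we may assume that $L>\gamma f$.

We always choose $\mu$ so that $I=f$. In the first two cases below we take $\delta=\kappa_L/(1-\kappa_L)$ and write $b_0=fs$. By (5), it is then enough to prove

$$
\Lambda+s-L\le\gamma. \tag{6}
$$

For $p\le1$ we have $\kappa=\chi(1-b)/(1+\chi L)$, which we use to compute $I$. We also use the function $Q(x)=x-1-\ln x$, which increases for $x\ge1$.

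*Case a.* $L\ge1$. Here $\delta=0$ and $b_L=L$. For $s\le1$,

$$
I=\frac{\chi}{1+\chi L}\int_{fs}^1\frac{1-b}{b}\,db=\frac{\chi}{1+\chi L}\,(\gamma-\ln s-1+fs).
$$

Since $(1+\chi L)f/\chi=\gamma-1+fL$, the condition $I=f$ reads $-\ln s=f(L-s)$. By continuity it has a solution $s\in(0,1]$.

Put $w=-\ln s\ge0$. As $f\le1/2$, we have $L\ge e^{-w}+2w$. Also $1\le e^{-w}+2w\le e^w$. Hence

$$
Q(L)\ \ge\ Q(e^{-w}+2w)\ \ge\ e^{-w}+2w-1-w\ =\ Q(s).
$$

Now $\Lambda=\gamma+\ln L-\ln s$, so $\Lambda+s-L-\gamma=Q(s)-Q(L)\le0$. This is (6).

*Case b.* $L<1$ and $\kappa_L^2/(1-\kappa_L)\le f$. Put $v=1-L$, so that $\kappa_L=\chi v$. As $b_0$ decreases from $b_L$ to 0, the value of $I$ increases from $\delta\kappa_L\le f$ to infinity. So some $s\le b_L/f$ gives $I=f$. We have

$$
I=\frac{\chi}{1+\chi L}\,(\Lambda-\delta-b_L+fs)+\delta\kappa_L,
\qquad
\frac{1+\chi L}{\chi}\,\delta\kappa_L=\delta-L\kappa_L .
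$$

The condition $I=f$ therefore reads

$$
\Lambda(s)+fs-L=\gamma-1+fL,\qquad\text{where }\Lambda(s)=\gamma+\ln\frac{b_L}{s}+\delta. \tag{7}
$$

Let $\rho=f/(1-f)<1/2$, and let $s^*=(1-fL)/(1-f)=1+\rho v$. By (7),

$$
\Lambda+s-L-\gamma=(1-f)(s-s^*).
$$

Thus (6) is equivalent to $s\le s^*$. The left side of (7) is strictly decreasing in $s$ on $(0,1/f]$, and this interval contains both $s$ and $s^*$. So it suffices to show that, at $s^*$, the left side of (7) is at most the right side. Their difference at $s^*$ is

$$
\Lambda(s^*)+s^*-L-\gamma=Q(1+\rho v)+Q\Bigl(\frac1{1-\chi v}\Bigr)-Q(1-v).
$$

This expression vanishes at $v=0$, and its derivative in $v$ is

$$
\frac{\rho^2v}{1+\rho v}+\frac{\chi^2v}{(1-\chi v)^2}-\frac{v}{1-v}.
$$

The first term is at most $v/4$. For the second term, observe that

$$
(1-\chi v)^2=\bigl((1-\chi)+\chi(1-v)\bigr)^2\ge4\chi(1-\chi)(1-v).
$$

So the second term is at most $\frac{\chi}{4(1-\chi)}\cdot\frac{v}{1-v}\le\frac34\cdot\frac{v}{1-v}$. The derivative is thus nonpositive on $[0,1)$, and (6) follows.

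*Case c.* $L<1$ and $\kappa_L^2/(1-\kappa_L)>f$. Again put $v=1-L$. We use only the atom. Take $b_0=b_L$ and $\delta=f/\kappa_L$, which is allowed in this case. Then $I=f$, and (3) gives

$$
\sum_jd_j\beta_j\le L-\frac{f}{\kappa_L}(L-f)+2fC .
$$

We must show that $(L-f)(1-f/\kappa_L)\le(\gamma-1)f$. After multiplication by $\chi$, this is

$$
(1-f-v)\Bigl(\chi-\frac fv\Bigr)\le f^2. \tag{8}
$$

The first factor is positive, because $L>f$. If $\chi v\le f$, then (8) is clear. Otherwise $\chi(1-f)>\chi v>f$. By the inequality of arithmetic and geometric means, the left side of (8) satisfies

$$
\chi(1-f)+f-\chi v-\frac{f(1-f)}{v}\ \le\ \Bigl(\sqrt{\chi(1-f)}-\sqrt f\Bigr)^2 .
$$

It remains to check that $\sqrt{\chi(1-f)}\le\sqrt f+f$. This is equivalent to $(1-\sqrt f)/(1+\sqrt f)\le\gamma-1$. The left side equals $\tanh(\gamma/4)$, and $\tanh(\gamma/4)\le\gamma/4\le\gamma-1$. ∎

### 4.4. *Equidistant Stars*

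When all clients of a star are equally far from its facility, there is no reason to make their offers differ. The restriction $\gamma\ge1.35$ then disappears.

LEMMA 4.8. *Suppose that all the $c_j$ are equal, and let $\kappa=0$. Then $\sum_jd_j\beta_j\le\gamma f+2e^{-\gamma}C$ for every $\gamma\ge1$.*

*Proof.* Normalize so that $W=1$. Then $a_j=2C$ and $\beta_j=p_j$ for every $j$. We may assume that $L>f$. Let $u(p)$ be the total demand of the clients with $p_j\ge p$, and let $x=(L-2C)_+$. Inequality (2) reads

$$
u(p)\,p+(1-u(p))\,x\le f .
$$

Taking $p=L\ge x$ shows that $x\le f$. Put $R=f-x$. For $f<p\le L$ we obtain $u(p)\le R/(p-x)$. If $R=0$, then $\sum_jd_j\beta_j=\int_0^Lu(p)\,dp\le f$. Otherwise, since $0<L-x\le2C$ and $\ln t\le\gamma-1+te^{-\gamma}$ for all $t>0$,

$$
\sum_jd_j\beta_j=\int_0^Lu(p)\,dp\ \le\ f+R\ln\frac{2C}{R}\ \le\ f+(\gamma-1)R+2e^{-\gamma}C .
$$

As $R\le f$, the lemma follows. ∎

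*Proof of Theorem 4.1.* Give each star the rule of Lemma 4.7, 4.6, or 4.8, according as its pair has form (a), (b), or (c). In every run of the algorithm, the star then satisfies

$$
C_\sigma+\sum_jd_j\beta_{\sigma j}\le A_\sigma f_\sigma+B_\sigma C_\sigma .
$$

Now apply Lemma 4.3. For stars with $f_\sigma=0$, use a positive $f$ and let it tend to 0. ∎

## 5. GAP BETWEEN FRACTIONAL AND INTEGRAL SOLUTIONS

Theorem 3.2 needs a complexity assumption, and it applies only to concave bounds. Against fractional covers neither restriction is needed on the curved part of $\varphi$. The example is that of Guha and Khuller [7, Section 5], with the ratio of the two costs left free.

THEOREM 5.1. *Let $0<f\le2C/e$ and $\epsilon>0$. There is a metric instance with a star cover $z$, all of whose stars have costs exactly $(f,C)$, in which every integral solution costs at least $(1-\epsilon)\sum_\sigma z_\sigma\varphi(f,C)$.*

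*Proof.* Take $\ell^2$ facilities of cost $f$, and one client for each set of $\ell$ facilities. A client is at distance 1 from the facilities in its set and at distance 3 from the others. All other pairs of distinct points are at distance 2. Choose equal demands so that the clients at distance 1 from any one facility have total demand $C$. The total demand of all clients is then $\ell C$.

Each facility, with its clients at distance 1, forms a star with costs $(f,C)$. Giving each of these stars weight $1/\ell$ yields a star cover of total weight $\ell$.

Consider a solution that opens $t\ell$ facilities. We may assume that $t\le\varphi(f,C)/f$, since otherwise its opening cost alone is large enough. For large $\ell$, the fraction of clients at distance 3 is

$$
\prod_{k=0}^{\ell-1}\Bigl(1-\frac{t\ell}{\ell^2-k}\Bigr)\ \ge\ \Bigl(1-\frac{t}{\ell-1}\Bigr)^{\ell}=e^{-t}-o(1),
$$

uniformly in $t$. The cost is therefore at least $\ell\,(tf+C+2Ce^{-t}-o(1))$. The expression $tf+C+2Ce^{-t}$ is smallest at $t=\ln(2C/f)$, where it equals $\varphi(f,C)$. ∎

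Together, Corollary 4.2 and Theorem 5.1 determine the best star-by-star bound against fractional covers whenever $0<f\le0.518\,C$. It is exactly $C+f+f\ln(2C/f)$.

*Remark.* We do not know whether $\varphi$ can be achieved for all stars with $f>0.518\,C$, by this algorithm or by another. We also do not know how to remove the randomness. The budgets depend on the unknown solution, so the method of conditional expectations does not apply directly.
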